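# Transitive Local Consensus: How Many Cells Does It Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

Local methods for ranking median regression cut a population into cells and predict a Kemeny median in each cell. This median is explicit when the cell is stochastically transitive, and several guarantees of Clémençon, Korba and Sibony (2017) assume transitivity given the covariate or within the cells. We ask how finely a population must be cut for this assumption to become true, when the covariate and the cells can be chosen freely. For $n$ items, $n!$ cells always suffice, and independent Condorcet paradoxes force exponentially many. We prove that the worst-case number is $\exp(\Theta(n\log n))$. The lower bound comes from a set of $(n!)^c$ rankings, with $c>0$ universal, on which every stochastically transitive distribution gives mass at least $10^{-4}$ to a single ranking. No margin condition is involved. Conversely, every distribution splits into $(n!)^{1/2+o(1)}$ strictly transitive components. This saving disappears for strong stochastic transitivity, where the worst-case number is $(n!)^{1-o(1)}$. Consequences for nearest-neighbor and tree-based rules are derived.

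**Keywords:** Condorcet paradox, consensus ranking, error-correcting codes, Kemeny median, local learning, mixtures, stochastic transitivity

## 1. Introduction

Ranking median regression, as formulated by Clémençon et al. (2017), aims at predicting a random ranking $\Sigma$ of $n$ items from a covariate $X$. The methods proposed there aggregate the rankings observed in a region $\mathcal C$ of the input space. If pairwise majorities in $\mathcal C$ are strictly transitive, the local Kemeny median is the majority order. Otherwise one faces an NP-hard problem, and the algorithms fall back on the Borda count. Transitivity also enters the theory: it is imposed on the law of $\Sigma$ given $X$ in Assumption 2 of that article, and on every cell in the second part of its Theorem 9.

A cycle in a population is often blamed on heterogeneity, in the hope that a suitable segmentation will remove it. Some segmentation always does, since one may take $X=\Sigma$. The question studied here is quantitative. *Given the distribution of $\Sigma$, how many cells are needed to make each of them transitive, with the best possible covariate?* Transitivity constrains only $\binom n2$ averages per cell, so one might expect this number to be far below any power of $n!$. We show that it is not. In the worst case it lies between $(n!)^c$ and $(n!)^{1/2+o(1)}$, and a covariate that ensures transitivity must carry a constant fraction of the $\log n!$ units of information in a full ranking.

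We are not aware of earlier work on this quantity. The closest result is the entropy inequality of Leighton and Moitra (2011), improved by Acan, Devlin and Kahn (2017): a random ranking that agrees with a fixed order on every pair with probability above $1/2+h$ has entropy at most $(1-h^2/8)\,n\log n$. Splitting the uniform distribution into cells with such a margin thus takes at least $(n!)^{h^2/8-o(1)}$ cells. That cost is entirely due to the margin. The exponent vanishes with $h$, and the uniform distribution is itself stochastically transitive. Our lower bound uses transitivity alone.

Social choice theory also considers partitions of voters into structured domains, see *e.g.* Erdélyi et al. (2017). Sets of rankings on which *every* electorate is free of cycles have at most exponential size (Raz, 2000), so $(n!)^{1-o(1)}$ of them are needed to cover all rankings. Here each cell has to be transitive for one distribution only, and our upper bound shows that the two problems have different answers. Finally, Clémençon and Irurozki (2026) summarize a ranking distribution by several local medians, with approximation as the objective.

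Section 2 sets up the problem and section 3 states the main results. The construction behind the lower bound is described in section 4, and section 5 draws the consequences for local consensus methods. The longer proofs are gathered in the Appendix.

## 2. Preliminaries

We write $[\![n]\!]=\{1,\dots,n\}$, $\mathfrak S_n$ for the set of its permutations and $\#E$ for the cardinality of $E$. Logarithms are natural and $\mathrm{Ent}$ denotes Shannon entropy.

### 2.1 Stochastic Transitivity

A ranking $\sigma\in\mathfrak S_n$ assigns rank $\sigma(i)$ to item $i$. For $\Sigma$ drawn from a distribution $P$, set $p_{i,j}=\mathbb P\{\Sigma(i)<\Sigma(j)\}$. The first two notions below are those of Korba et al. (2017) and Clémençon et al. (2017).

**Definition 1** *The distribution $P$ is stochastically transitive if, for all distinct $i,j,k$,*
$$p_{i,j}\ge1/2\ \text{ and }\ p_{j,k}\ge1/2\ \Longrightarrow\ p_{i,k}\ge1/2. \tag{1}$$
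*It is strictly so, written $P\in\mathcal T$, if moreover no $p_{i,j}$ equals $1/2$. It is strongly so if (1) holds with the conclusion $p_{i,k}\ge\max\{p_{i,j},p_{j,k}\}$.*

We often shorten "stochastically transitive" to "transitive". The *margin* of $P$ is $\min_{i<j}|p_{i,j}-1/2|$.

### 2.2 Transitive Segmentations

Let $X$ be a covariate with law $\mu$. Denote by $P_X$ the law of $\Sigma$ given $X$, and by $P_{\mathcal C}$ its law given $X\in\mathcal C$. A finite partition of the input space yields the mixture $P=\sum_{\mathcal C}\mu(\mathcal C)P_{\mathcal C}$. Every finite mixture arises in this way, with the index of the component as covariate.

**Definition 2** *Let $K(P)$ be the least number of stochastically transitive distributions of which $P$ is a mixture, and let $K_n$ be the maximum of $K(P)$ over all distributions on $\mathfrak S_n$.*

If $P$ is a mixture of $K$ distributions $Q_1,\dots,Q_K$, then
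$$\log K\ \ge\ \mathrm{Ent}(P)-\max_l\mathrm{Ent}(Q_l). \tag{2}$$

**Remark 3** (FIRST BOUNDS) *By Carathéodory's theorem, the pairwise probabilities of any $P$ are matched by a mixture of $\binom n2+1$ point masses. Matching $P$ itself is harder. Arrange the items in $\lfloor n/3\rfloor$ consecutive triples and rotate each triple independently and uniformly. A transitive component must give mass at least $1/2$ to one rotation of each triple, so (2) yields $K_n\ge(3/\sqrt8)^{\lfloor n/3\rfloor}$. Disjoint gadgets of bounded size cannot force more than $e^{O(n)}$ cells, since that many cells freeze them all.*

## 3. The Cost of Transitivity

A distribution that gives more than half of its mass to one ranking is always transitive. Our main result exhibits a very large domain on which a heavy ranking is also necessary.

**Theorem 4** (TRANSITIVITY FORCES AN ATOM) *There is a constant $c>0$ such that, for all large $n$, some set $\mathcal A_n\subset\mathfrak S_n$ with $\#\mathcal A_n\ge(n!)^c$ has the following property. Every stochastically transitive distribution $Q$ supported on $\mathcal A_n$ satisfies*
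$$\max_{\sigma}Q(\sigma)\ge10^{-4}.$$

In the other direction, half of the information in a ranking is always enough.

**Theorem 5** (UNIVERSAL SEGMENTATION) *Fix $h\in[0,1/2)$. For large $n$, every distribution on $\mathfrak S_n$ is a mixture of at most*
$$\exp\big\{(1/2+h)\,n\log n+O(n\log\log n)\big\}$$
*elements of $\mathcal T$, each with margin at least $h+1/\log n$.*

Let $P$ be uniform on $\mathcal A_n$. A component of $P$ with weight $\theta$ has atoms of mass at most $1/(\theta\,\#\mathcal A_n)$. By Theorem 4, transitive components therefore have weight at most $10^4/\#\mathcal A_n$. Together with Theorem 5, this gives the order of $\log K_n$.

**Corollary 6** *For large $n$,*
$$10^{-4}\,(n!)^c\ \le\ K_n\ \le\ (n!)^{1/2+o(1)}.$$
*Both bounds remain true if the components are required to lie in $\mathcal T$.*

Classical parametric families, such as the Mallows and Plackett-Luce models, are strongly transitive. For this more demanding notion, the trivial bound $n!$ has the right exponent.

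**Theorem 7** (STRONG TRANSITIVITY) *There are distributions on $\mathfrak S_n$ that cannot be written as a mixture of fewer than $n!\,\exp\{-O(n\sqrt{\log n})\}$ strongly stochastically transitive distributions.*

**Remark 8** (ON TIES) *Condition (1) also constrains tied pairs, and the proof of Theorem 4 uses this. We make no claim about the weaker requirement that strict majorities form no cycle. The two requirements coincide when there are no ties. In particular, any odd number $N>10^4$ of voters holding distinct rankings of $\mathcal A_n$ produces a Condorcet cycle.*

## 4. A Large Domain where Transitivity Requires an Atom

The construction compares two ways of ordering random positions: by their medians and by pairwise majority. As with nontransitive dice (Steinhaus and Trybuła, 1959), these need not agree. Once immobile items are inserted between the positions, however, transitivity forces them to agree. We make them disagree for every distribution without a heavy atom.

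### 4.1 Orders Made of Few Decreasing Runs

The disagreement will be detected by the following lemma. Its proof uses weights $1/(j-i)$, on which orders with few levels gain little. This multiscale idea appears in work on maximum acyclic subgraphs (Charikar et al., 2007; Guruswami et al., 2008).

**Lemma 9** *For every integer $\rho\ge1$ there is an integer $r=r(\rho)$ with the following property. Let $\prec$ be a random linear order on $[\![r]\!]$ and $G\subset[\![r]\!]$ a random set with $\mathbb P\{i\notin G\}\le1/(8\rho)$ for all $i$. Suppose that $G$, listed according to $\prec$, is always a concatenation of at most $\rho$ decreasing sequences. Then $\mathbb P\{i\prec j\}<1/2$ for some $i<j$.*

From now on we fix the absolute constants
$$b=30,\qquad\eta=10^{-4},\qquad r=r(4b),\qquad m=2^{b+4}r^3/\eta.$$

### 4.2 From Labelings to Rankings

The construction depends on two integers $L$ and $\nu$, chosen below.

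**Labels.** A *label* is a binary word $\alpha$ of length $bL$, cut into $L$ *blocks* $\alpha_1,\dots,\alpha_L\in\{0,1\}^b$. Its $s$-th bit is $\alpha[s]$ and its prefix of length $s$ is $\alpha|_s$. Labels are ordered lexicographically.

**Types.** Let $E$ consist of a symbol $\infty$ and of all pairs $(t,\omega)$, where $t\in[\![L]\!]$ and $\omega$ is a nonempty binary word of length at most $b$. A nonempty prefix $\alpha|_s$ points to the coordinate $e(\alpha|_s)=(t,\omega)$, where $t$ is the block containing bit $s$ and $\omega$ is the part of the prefix that lies in this block. A *type* is a vector $y\in\mathcal Y=\{0,\dots,m-1\}^E$.

**Slots.** There are two *copies*, indexed by $\varepsilon\in\{+1,-1\}$. In copy $\varepsilon$, a type $y$ and a label $\alpha$ determine the *slot*
$$\big(\varepsilon\alpha[1],\ y_{e(\alpha|_1)},\ \varepsilon\alpha[2],\ y_{e(\alpha|_2)},\ \dots,\ \varepsilon\alpha[bL],\ y_{e(\alpha|_{bL})},\ y_\infty\big). \tag{3}$$
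The $m(2m)^{bL}$ slots of a copy are ordered lexicographically, and those of copy $+1$ come first. For a fixed type, the slot increases with the label in copy $+1$ and decreases with it in copy $-1$.

**Items.** Let $U$ be a set of *tokens*, with exactly $\nu2^{bL}$ tokens of each type. Each token $u$ provides two items, $(u,+1)$ and $(u,-1)$. Each slot provides one item, its *marker*.

A *labeling* $f$ assigns a label $f(u)$ to every token, and $f_t$ denotes the map $u\mapsto f(u)_t$. It defines a ranking as follows. Put $(u,\varepsilon)$ in the slot of copy $\varepsilon$ given by the type of $u$ and the label $f(u)$. Then go through the slots in order, listing the items in each slot according to a fixed order of $U$, followed by its marker. Because of the markers, distinct labelings give distinct rankings.

There is an absolute constant $C>1$ such that $2^{bL}\#\mathcal Y$ and $m(2m)^{bL}$ are at most $C^L$ for all $L\ge1$. Set
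$$L=\Big\lfloor\frac{\log n}{2\log C}\Big\rfloor,\qquad\nu=\Big\lfloor\frac{n}{3\cdot2^{bL}\,\#\mathcal Y}\Big\rfloor.$$
For large $n$ we have $\nu\ge\sqrt n/4$ and $n/4\le\#U\le n/3$, and at most $2n/3+2\sqrt n\le n$ items are used. The remaining items are ranked last, in a fixed order.

**The code.** For labelings $f\ne f'$, let $t(f,f')$ be the least $t$ such that $f_t\ne f'_t$.

**Lemma 10** *For large $n$, there is a family $\mathcal F$ of at least $2^{\eta^2L\#U-1}$ labelings with the following properties.*

(i) *If $f\neq f'$ belong to $\mathcal F$ and $t=t(f,f')$, then $f_t(u)=f'_t(u)$ for at most $\eta^2\#U$ tokens $u$.*

(ii) *For every $f\in\mathcal F$, at most $2\nu$ tokens have any given type and label.*

We define $\mathcal A_n$ as the set of rankings given by $\mathcal F$. Since $L\,\#U$ is of order $n\log n$, we have $\#\mathcal A_n\ge(n!)^c$ for some absolute $c>0$.

### 4.3 Lines of Types

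Take two labels $a,w$ with $a_t\ne w_t$ for all $t$. Define a direction $\Delta\in\{-1,0,1\}^E$ by $\Delta_\infty=1$ and
$$\Delta_{(t,\omega)}=\begin{cases}+1&\text{if }\omega=w_t,\\ \ \ 0&\text{if $\omega$ is a prefix of $a_t$ (possibly $a_t$ itself) or a proper prefix of $w_t$},\\-1&\text{otherwise.}\end{cases}$$
For $y\in\mathcal Y$, the types $y^j=y+j\Delta \bmod m$, $j\in[\![m]\!]$, form a *line*.

The *stem* of a label $\alpha$ is its shortest prefix that points to a coordinate $e$ with $\Delta_e\ne0$. The only label without such a prefix is $a$. Its stem is defined as $a$ itself, with coordinate $e=\infty$. A stem is *positive* or *negative* according to the sign of $\Delta_e$.

**Lemma 11** *Give arbitrary labels to some of the indices $j\in[\![m]\!]$, and order these indices by the slots (3) of their types $y^j$ and labels.*

(i) *Indices with different stems follow the lexicographic order of their stems in copy $+1$, and the opposite order in copy $-1$.*

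(ii) *In either copy, indices with a common stem occupy distinct slots. They are listed as a concatenation of at most two increasing sequences if the stem is positive, and of at most two decreasing sequences if it is negative.*

(iii) *If a label $\alpha$ first differs from $a$ in block $t$, its stem ends in block $t$, and it is positive exactly when $\alpha_t=w_t$. At most $2b$ negative stems end in any given block.*

The proof of Theorem 4 finds a line along which the median labels have positive stems, whereas a typical labeling drawn from $Q$ has negative stems that all end in one block. The main difficulty is that the median labels are computed token by token and need not form an element of $\mathcal F$. The random choice of $w$ and the second copy serve to handle this.

## 5. Consequences for Local Consensus Methods

Theorem 4 applies to every distribution on $\mathcal A_n$, so its consequences hold whatever the covariate and the shape of the cells.

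**Corollary 12** *Let $\Sigma$ be uniform on $\mathcal A_n$ and let $X$ be any covariate.*

(i) *No region $\mathcal C$ with $\mu(\mathcal C)>10^4(n!)^{-c}$ has a transitive distribution $P_{\mathcal C}$.*

(ii) *If $P_X$ is almost surely transitive, the mutual information between $X$ and $\Sigma$ is at least $10^{-4}c\log n!-\log2$.*

(iii) *Draw $N\le(n!)^{c/3}$ independent copies of $(X,\Sigma)$. With probability at least $1-(n!)^{-c/3}$, no subsample of more than $10^4$ observations has a transitive empirical distribution.*

**Proof** For (i), note that $P_{\mathcal C}(\sigma)\le1/(\mu(\mathcal C)\#\mathcal A_n)$. For (ii), a distribution on $\mathcal A_n$ with an atom of mass at least $\eta$ has entropy at most $\log2+(1-\eta)\log\#\mathcal A_n$. For (iii), the observed rankings are distinct except with probability at most $N^2/\#\mathcal A_n$, and Theorem 4 then applies to every subsample. ∎

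In situation (iii), the $k$-nearest neighbor rule with $k>10^4$ never meets a transitive neighborhood. Likewise, the CRIT algorithm of Clémençon et al. (2017) uses its Borda fallback in every leaf of that size, however the splits are chosen.

**Remark 13** (ACCURACY IS CHEAPER THAN TRANSITIVITY) *Take $X=\Sigma$. The model is then noiseless, and every $P_X$ lies in $\mathcal T$ with margin $1/2$. Cut the ranks into $q$ intervals of nearly equal length and record the interval of each item. This partition has at most $q^n$ cells, and its local medians have Kendall risk at most $n^2/(2q)$. Any fixed normalized accuracy is thus reached with $e^{O(n)}$ cells. By assertion (i), the transitive cells of any partition of that size have total mass $o(1)$.*

## 6. Conclusion and Perspectives

In the worst case, making local consensus transitive takes $\exp(\Theta(n\log n))$ cells, even with an ideal covariate and no margin requirement. Conditional transitivity is therefore a substantial hypothesis on the population, which a moderately fine segmentation cannot always provide. We have determined the exponent of $n!$ for strong transitivity, where it equals $1$. For ordinary transitivity we have only placed it in $[c,1/2]$, and the constant $c$ given by the proof is very small. Finding its value is left open, as is the best atom size in Theorem 4, which lies between $10^{-4}$ and $1/2$.

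## Appendix

### Proof of Lemma 9

We use Hilbert's inequality (see Montgomery and Vaughan, 1974): for real vectors $x,x'$,
$$\Big|\sum_{i\ne j}\frac{x_ix'_j}{j-i}\Big|\le\pi\|x\|_2\|x'\|_2 .$$
Set
$$W=\sum_{i<j}\frac{2\,\mathbb I\{i\prec j\}-1}{j-i}.$$
It suffices to show that $\mathbb E[W]<0$ when $r$ is large.

First consider an order for which $G=[\![r]\!]$, with successive decreasing runs $G_1,\dots,G_\rho$, some possibly empty. Two elements $i\in G_l$ and $j\in G_{l'}$ with $l<l'$ contribute $1/(j-i)$ to $W$, whichever of them is larger. Applying Hilbert's inequality to the indicators of $G_l$ and $\bigcup_{l'>l}G_{l'}$, we see that pairs from different runs contribute at most
$$\pi\sum_l\sqrt{r\,\#G_l}\le\pi r\sqrt\rho .$$

Pairs inside a run contribute negatively. Let $i_1<\dots<i_s$ be the elements of a nonempty run. For $1\le d<s$ we have $\sum_k(i_{k+d}-i_k)\le dr$. By Cauchy-Schwarz,
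$$\sum_{d=1}^{s-1}\sum_{k=1}^{s-d}\frac1{i_{k+d}-i_k}\ \ge\ \sum_{d=1}^{s}\frac{(s-d)^2}{dr}\ \ge\ \frac{s^2}r(\log s-2)\ \ge\ \frac{s^2}r\log r-3s,$$
where the last step uses $\log(r/s)\le r/s$ and $s\le r$. Since $\sum_l(\#G_l)^2\ge r^2/\rho$, we obtain
$$W\le-\frac{r\log r}\rho+(3+\pi\sqrt\rho)\,r .$$

For general $G$, move each element outside $G$ into the first run, at the place that keeps this run decreasing. The resulting order is of the kind just treated. Only pairs containing a moved element are affected, so $W$ changes by at most $4(1+\log r)$ per moved element. Hence
$$\mathbb E[W]\le-\frac{r\log r}\rho+(3+\pi\sqrt\rho)\,r+\frac{r(1+\log r)}{2\rho},$$
which is negative for $r$ large enough in terms of $\rho$. ∎

### Proof of Lemma 10

Let $d=\lceil\eta^2\#U\rceil$. A uniformly random map $U\to\{0,1\}^b$ agrees with a given map on at least $d$ tokens with probability at most
$$\binom{\#U}d2^{-bd}\le\Big(\frac{\exp(1)}{\eta^22^b}\Big)^d\le2^{-d}.$$
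The greedy construction of Gilbert (1952) therefore gives a set $\mathcal Z$ of at least $2^d$ maps, any two of which agree on at most $d-1\le\eta^2\#U$ tokens.

Regard $\mathcal Z^L$ as a set of labelings. It satisfies (i), and so does its translate by any labeling $f^0$ under bitwise addition modulo 2. Choose $f^0$ uniformly at random. Each translated labeling is then uniform, so the number of tokens with a given type and label is binomial with mean $\nu$. By Chernoff's bound, this labeling violates (ii) with probability at most
$$2^{bL}\,\#\mathcal Y\,\exp(-\nu/3)\le\sqrt n\,\exp(-\sqrt n/12)\le1/2$$
for large $n$. For some $f^0$, at least half of the translated labelings thus satisfy (ii). These form $\mathcal F$. ∎

### Proof of Lemma 11

No stem is a proper prefix of another. Two labels with different stems therefore first differ at a bit that belongs to both stems. All coordinates read in (3) before that bit have $\Delta_e=0$, so they are constant along the line. The comparison is decided by that bit, which proves (i).

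If two labels have the same stem, with coordinate $e$, their slots agree until the entry $y^j_e=y_e+j\Delta_e\bmod m$. These entries are distinct for $j\in[\![m]\!]$. They are monotone in $j$, in the direction of $\Delta_e$, except for at most one wrap-around. This proves (ii).

For (iii), prefixes of $\alpha$ ending before block $t$ are prefixes of $a$, so their coordinates have $\Delta_e=0$. On the other hand $\Delta_{(t,\alpha_t)}\ne0$, so the stem ends in block $t$. If $\alpha_t=w_t$, the stem ends with the whole block and is positive. Otherwise it ends at the first bit where $\alpha_t$ has left both $a_t$ and $w_t$, and it is negative. Such an ending is obtained by flipping the last bit of a nonempty prefix of $a_t$ or $w_t$, which leaves at most $2b$ possibilities. ∎

### Proof of Theorem 4

Identify $\mathcal A_n$ with $\mathcal F$. Suppose that $Q$ is transitive and that all its atoms have mass less than $\eta$. Throughout, $f$ and $f'$ are independent with law $Q$, and $\mathbb P$ refers to them only.

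**Step 1: medians determine majorities.** For each token $u$, choose a label $\bar f(u)$ such that
$$\mathbb P\{f(u)\le\bar f(u)\}\ge1/2\qquad\text{and}\qquad\mathbb P\{f(u)\ge\bar f(u)\}\ge1/2 .$$
The *median slot* of $(u,\varepsilon)$ is the slot it would occupy with label $\bar f(u)$. Slots are monotone in labels. In either copy, the item thus lies at or before its median slot with probability at least $1/2$, and at or after it with probability at least $1/2$.

Suppose that the median slot of an item $i$ strictly precedes that of an item $j$, and let $k$ be the marker of the former slot. Then $p_{i,k}\ge1/2$ and $p_{k,j}\ge1/2$. By (1),
$$\text{median slot of }i\ <\ \text{median slot of }j\quad\Longrightarrow\quad p_{i,j}\ge1/2. \tag{4}$$

**Step 2: a reference labeling.** A *node of depth $t$*, for $0\le t\le L$, is an equivalence class of labelings in $\mathcal F$ with the same first $t$ blocks $f_1,\dots,f_t$. The nodes form a tree. Call a node *heavy* if its mass under $Q$ is at least $\eta$. The root is heavy. Heavy nodes without a heavy child are pairwise disjoint, so there are at most $1/\eta$ of them. Pick one labeling in each, and call the resulting set $\mathcal G$. Every heavy node contains an element of $\mathcal G$.

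For a token $u$, define
$$A(u)=\mathbb P\big\{f\ne f',\ f_{t(f,f')}(u)=f'_{t(f,f')}(u)\big\},$$
$$B(u)=\sum_{g\in\mathcal G}\mathbb P\big\{f\ne g,\ f_{t(f,g)}(u)=g_{t(f,g)}(u)\big\}.$$
By Lemma 10(i), the averages of $A$ and $B$ over $U$ are at most $\eta^2$ and $\eta$ respectively. By Markov's inequality, at least half of the tokens satisfy
$$A(u)\le4\eta^2\qquad\text{and}\qquad B(u)\le4\eta. \tag{5}$$
Assign to each of these tokens a labeling $g\in\mathcal G$ for which $g(u)$ shares as many initial blocks as possible with $\bar f(u)$. Some $g\in\mathcal G$ is assigned to a set $V$ of at least $\eta\,\#U/2$ tokens. Fix $g$ and $V$.

For $u\in V$, let $t(u)$ be the first block in which $\bar f(u)$ differs from $g(u)$, with $t(u)=L+1$ if they are equal. We claim that, when $t(u)\le L$,
$$q(u):=\mathbb P\{f(u)\text{ and }\bar f(u)\text{ have the same first }t(u)\text{ blocks}\}\le3\eta. \tag{6}$$
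This event is a union of nodes of depth $t(u)$. None of them is heavy, since a heavy one would contain an element of $\mathcal G$ that follows $\bar f(u)$ longer than $g(u)$ does. The probability that $f$ and $f'$ fall in the same one of these nodes is thus at most $\eta\,q(u)$. If they fall in two different ones, then $t(f,f')\le t(u)$ and the event defining $A(u)$ occurs. Hence $q(u)^2\le\eta\,q(u)+4\eta^2$, which gives (6).

**Step 3: a random line.** Draw a label $a$ uniformly. Draw the blocks $w_t$ independently and uniformly in $\{0,1\}^b\setminus\{a_t\}$, and draw an independent uniform type $y$. Consider the line $(y^j)_{j\in[\![m]\!]}$ of subsection 4.3.

For each $j$, select at most one token $u_j$ among those of type $y^j$ with $g(u)=a$, giving each of them probability $1/(2\nu)$. This is possible by Lemma 10(ii). Given $(a,w)$, the type $y^j$ is uniform. Each token $u$ is therefore selected as $u_j$ with probability
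$$\frac1{2^{bL}}\cdot\frac1{\#\mathcal Y}\cdot\frac1{2\nu}=\frac1{2\,\#U}.$$
Moreover, given $u_j=u$, we have $a=g(u)$ and the $w_t$ remain independent and uniform in $\{0,1\}^b\setminus\{a_t\}$.

Call a selected token $u$ *regular* for $f$ if $f\ne g$ and $f_t(u)\notin\{a_t,w_t\}$ for $t=t(f,g)$. Call an index $j$ *useful* if $u_j$ exists and belongs to $V$, the stem of $\bar f(u_j)$ is positive, and
$$\mathbb P\{u_j\text{ is not regular for }f\}\le9\eta. \tag{7}$$

Condition on $u_j=u\in V$. If $t(u)\le L$, condition also on $w_{t(u)}=\bar f(u)_{t(u)}$, an event of probability at least $2^{-b}$. The stem of $\bar f(u)$ is then positive by Lemma 11(iii). If $t(u)=L+1$, then $\bar f(u)=a$ has a positive stem with no further conditioning. Writing $t=t(f,g)$, the token $u$ can fail to be regular in four ways.

1. $f=g$. This has probability less than $\eta$, by the assumption on the atoms.
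2. $f\ne g$ and $f_t(u)=a_t$. This has probability at most $4\eta$, by (5).
3. $f\ne g$, $t=t(u)$ and $f_t(u)=w_t$. This has probability at most $3\eta$, by (6).
4. $f\ne g$, $t\ne t(u)$ and $f_t(u)=w_t$. Averaged over the remaining blocks of $w$, this has probability at most $1/(2^b-1)\le\eta/2$. Its probability is therefore at most $\eta$ for at least half of their values.

The expected number of useful indices is consequently at least
$$m\cdot\frac{\#V}{2\,\#U}\cdot2^{-b}\cdot\frac12\ \ge\ m\,\eta\,2^{-b-3}=2r^3 .$$
Fix a line and a selection with at least $2r^3$ useful indices.

**Step 4: increasing medians.** We now find useful indices $j_1<\dots<j_r$ whose median slots increase strictly in one of the two copies.

If $2r$ of the median labels share a stem, this stem is positive and Lemma 11(ii) provides such indices. Otherwise, there are more than $r^2$ useful indices whose median labels have pairwise different stems. Any sequence of more than $(r-1)^2$ distinct elements of a linearly ordered set has a monotone subsequence of length $r$ (Erdős and Szekeres, 1935). So the stems are monotone along some $j_1<\dots<j_r$. By Lemma 11(i), the median slots increase in copy $+1$ if the stems increase, and in copy $-1$ if they decrease.

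Let $\varepsilon$ be the copy obtained. Write $l\prec l'$ when the ranking given by $f$ puts $(u_{j_l},\varepsilon)$ before $(u_{j_{l'}},\varepsilon)$. By (4),
$$\mathbb P\{l\prec l'\}\ge1/2\qquad\text{for all }1\le l<l'\le r. \tag{8}$$

**Step 5: decreasing runs.** Let $G$ be the set of $l\in[\![r]\!]$ such that $u_{j_l}$ is regular for $f$. For $l\in G$, the label $f(u_{j_l})$ first differs from $a$ in block $t=t(f,g)$, where it also differs from $w_t$. This block does not depend on $l$. By Lemma 11(iii), these labels have negative stems, and at most $2b$ different stems occur. By Lemma 11(i) and (ii), $G$ is listed by $\prec$ as a concatenation of at most $4b$ decreasing sequences.

Finally, (7) gives $\mathbb P\{l\notin G\}\le9\eta\le1/(32b)$. Lemma 9 with $\rho=4b$ now contradicts (8). ∎

### Proof of Theorem 5

Let $s=\lfloor\log n\rfloor$ and $q=\lceil(1/2+h)s\rceil+2$, so that $q\le s$ for large $n$. Cut the ranks into $s$ intervals of length at most $\lceil n/s\rceil$, indexed modulo $s$. For $j\in[\![s]\!]$, say that two rankings are *$j$-equivalent* if they put the same items in each interval and coincide on the intervals $j+1,\dots,j+q$. For each $j$, the number of classes is at most
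$$D=s^n\,\big(\lceil n/s\rceil!\big)^q .$$

Let $R$ be any distribution on $\mathfrak S_n$. For each $j$, the classes of mass less than $1/(sD)$ have total mass less than $1/s$. Some ranking $\sigma$ therefore has all its classes $C_1,\dots,C_s$ of mass at least $1/(sD)$. Set
$$Q=\frac1s\sum_{j=1}^sR(\,\cdot\mid C_j).$$
Then $Q\le sD\,R$, so $R=\theta Q+(1-\theta)R'$ with $\theta=1/(sD)$ and $R'$ a distribution.

Under $Q$, each pair of items is ordered as in $\sigma$ with probability at least $q/s$. Indeed, items in different intervals of $\sigma$ are always so ordered, and each interval is frozen by $q$ of the $s$ classes.

Start from $P$ and repeat this extraction $K=\lceil sD\log s\rceil$ times. We obtain $P=\sum_{l\le K}\theta_lQ_l+\delta R_K$, with $\delta=(1-\theta)^K\le1/s$. Equivalently,
$$P=\sum_{l=1}^K\frac{\theta_l}{1-\delta}\,\big\{(1-\delta)Q_l+\delta R_K\big\}.$$
Each distribution in braces agrees with one fixed ranking, on every pair, with probability at least $(q-1)/s\ge1/2+h+1/s$. It thus belongs to $\mathcal T$ and has the required margin. Finally,
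$$\log D\le n\log s+q\,(n/s+1)\log n=(1/2+h)\,n\log n+O(n\log\log n),$$
and $\log K$ obeys the same bound. ∎

### Proof of Theorem 7

Set $\lambda=\sqrt{\log n}$, $T=\lceil\log n\rceil$, $J=\lfloor n/\log n\rfloor$ and $n'=n-J$. Use $J$ slots, each followed by a marker, and $n'$ mobile items. Mobile items in the same slot are ranked by index.

**The distribution.** Call a subset of $[\![n']\!]\times[\![J]\!]$ a *staircase* if it is the union of the graphs of $T$ maps $[\![n']\!]\to[\![J]\!]$, all nondecreasing for one common ordering of $[\![n']\!]$. There are at most $n!\,2^{nT}\le\exp(2nT)$ staircases.

Form a random set $S\subset[\![n']\!]\times[\![J]\!]$ by keeping each element independently with probability $\exp(-\lambda)$. It contains a staircase of size at least $3nT/\lambda$ with probability at most $\exp(-nT)$. By Chernoff's bound, with probability tending to one, all its rows $S_i=\{j:(i,j)\in S\}$ have at least $J\exp(-\lambda)/2$ elements. Fix $S$ with rows of this size and no such staircase.

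Let $P$ place each mobile item $i$ in an independent uniform slot of $S_i$. The slots and the ranking determine each other, so
$$\mathrm{Ent}(P)\ge n'(\log J-\lambda-\log2)=n\log n-O(n\lambda). \tag{9}$$

**Entropy of a component.** Let $Q$ be strongly transitive and supported within the support of $P$. If $p_{i,j}\ge1/2$, then $p_{i,k}\ge p_{j,k}$ for every third item $k$. This is the definition when $p_{j,k}\ge1/2$, and it is trivial when $p_{j,k}<1/2\le p_{i,k}$. When both are below $1/2$, it follows by applying the definition to $(k,i,j)$.

Taking markers for $k$, we see that the distribution functions of the slots of the mobile items are totally ordered. For $t\in[\![T]\!]$, let $\phi_t(i)\in S_i$ be the lower $(t/T)$-quantile of the slot of item $i$. The graphs of $\phi_1,\dots,\phi_T$ then form a staircase contained in $S$. If $d_i$ is the number of distinct values among $\phi_1(i),\dots,\phi_T(i)$, it follows that $\sum_id_i\le3nT/\lambda$.

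The quantile function of item $i$ equals $\phi_t(i)$ on all of $((t-1)/T,t/T]$ whenever $t\ge2$ and $\phi_{t-1}(i)=\phi_t(i)$. Exactly $d_i$ values of $t$ fail this condition. The slot of $i$ thus lies outside $\{\phi_t(i):t\in[\![T]\!]\}$ with probability at most $d_i/T$, and its entropy is at most $\log(2T)+(d_i/T)\log n$. By subadditivity,
$$\mathrm{Ent}(Q)\le n\log(2T)+\frac{3n\log n}\lambda=O(n\lambda).$$
Combining this with (2) and (9) proves the theorem. ∎
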